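# A 3/5 law for least-squares tracking over relay networks with malfunctioning agents and polynomial communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network tracks a target that moves by at most $\Theta$ per step in a bounded set. The regular agents have noisy least-squares costs whose expectations are minimized at the target. Unknown malfunctioning agents see everything that has happened, have unlimited computing power, and send arbitrary values. We study the time-averaged root-mean-square error.

We first give an algorithm that uses one gradient and one short broadcast per step and tolerates any number of malfunctioning agents. Over polynomially long horizons, its error is $\Theta^{3/5}$, up to logarithms, on every large bounded-degree network whose regular part has polylogarithmic effective resistance. We then prove that no protocol with polynomial total communication improves this exponent on relay networks of polynomial size. These arise from any bounded-degree bipartite graph by replacing its edges with polylogarithmic chains of agents, a vanishing fraction of which malfunction.

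On $d$-dimensional relay lattices, the optimal exponent under polynomial communication is therefore $\min\{(d+1)/(d+3),\,3/5\}$. It is $(d+1)/(d+3)$ if the malfunctioning agents are known to be silent.

**Keywords:** Decentralized optimization; Dynamic optimization; Robust optimization; Lower bounds

## 1. Introduction

Let $n$ agents be joined by an undirected network. At time $k$ the regular agents, which form an unknown set $\mathcal R$, seek

$$\theta^k=\arg\min_{x\in X}\sum_{i\in\mathcal R}\mathbb E f_i^k(x).\tag{1}$$

The random least-squares cost $f_i^k$ is seen only by agent $i$, and its gradient has noise variance at most $\sigma^2$. The target $\theta^k$ moves by at most $\Theta$ per step. All other agents malfunction.

Xu, Li and Ling [1] introduced malfunctioning agents into decentralized dynamic optimization, and their experiments are an instance of (1). They adopt the total variation (TV) penalty of [2] and bound the tracking error for general strongly convex costs. Their bound contains a bias proportional to the penalty factor and to the number of links to malfunctioning agents. They note that the factor is hard to choose, and propose as future work to identify these agents and correct for them.

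Behind these questions lies a basic one: how much of the benefit of cooperation can be saved? An agent that averages the data of $m$ agents over $\tau$ steps has squared error of order

$$\Theta^2\tau^2+\frac{\sigma^2}{\tau m}.\tag{2}$$

Working alone, it obtains an error of order $\Theta^{1/3}$. Without malfunction, $m$ can be the number of agents within $\tau$ hops. We show that $m\approx\tau^2$ can be secured on large, well-connected networks whatever the malfunctioning agents do. We also show that, on relay networks with polynomial communication, nothing more can be secured. Substituting $m=\tau^2$ in (2) gives the error $\Theta^{3/5}$.

TV penalties for stochastic problems [3] and clipping [4] also leave error terms that depend on the malfunctioning neighbors. Zhang et al. [5] recover the fault-free rate by statistical identification, for a static problem with a contaminated minority.

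Our algorithm is closest to that of Li, Abbas and Koutsoukos [6], whose agents score neighbors with their own losses. That method tolerates any number of faulty neighbors and is proved to do at least as well as no cooperation. Learned weights also appear in [7,8]. Our guarantee is a gain that grows with the whole regular network, for a moving target.

Kearns, Roth and Ryu [9] show, without faults, that locally optimal predictors which nearly agree must aggregate information. The limits of their protocol are determined in [10,11]. Our upper bound rests on a related principle. Our lower bound differs from theirs in covering all protocols, and we know of no earlier bound of this kind for (1).

The contributions are the following.

1. We give a primal–dual algorithm in which each agent learns a weight for each neighbor (Section 2). On every network, its error bound involves only the regular subgraph and the maximum degree (Section 3.2).
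2. We prove a lower bound of order $\Theta^{3/5}$, up to a factor depending on the chain length, for all protocols on relay networks. It holds until the communication per link becomes exponential in the number of bypasses per chain (Section 3.3).
3. We determine the optimal error, up to logarithms, on relay lattices and trees under polynomial communication. Malfunction changes the exponent on a lattice exactly when its dimension exceeds two (Section 4).

## 2. Problem formulation and algorithm design

All degrees are at most $\Delta$, and $\mathcal N_i$ is the neighbor set of agent $i$. Let $r=|\mathcal R|$, and let $\mathcal L$ be the Laplacian of the subgraph induced by $\mathcal R$.

At time $k$, a regular agent receives the messages sent at time $k-1$, accesses $f_i^k$, outputs $x_i^k$, and sends new messages. The error over $T$ steps is

$$\mathrm{Err}=\Big(\frac1{rT}\sum_{k=1}^T\sum_{i\in\mathcal R}\mathbb E\|x_i^k-\theta^k\|^2\Big)^{1/2}.$$

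This criterion differs from that of [1] in two ways. It averages over time, and it measures the distance to the true target instead of the minimizer of the current noisy costs.

In [1], every link pulls with one fixed factor $\lambda$. We give each link its own factor $\lambda_{ij}\in[0,1]$. If link $(i,j)$ proposes a displacement $\varphi_{ij}$, its first-order effect on half the squared error is $\langle x_i-\theta,\varphi_{ij}\rangle$. A fresh gradient estimates this quantity without bias, so $\lambda_{ij}$ can be learned by online gradient descent [12]. No agent is ever declared malfunctioning. The rule only prevents a link from adding energy on average, as in passivity control [13]. The displacements are dual variables, updated with the extrapolation of Chambolle and Pock [14].

Let $D$ be the diameter of $X\subset\mathbb R^p$, and let $S=(D^2+\sigma^2)^{1/2}$. For a window $\tau\ge2$, set

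$$\alpha=\frac1\tau,\qquad w=\frac1{8\Delta},\qquad \eta=\frac{2\Delta\Theta^2}{D\tau S^3}.$$

**Algorithm 1.** Tracking with learned link factors.

Initialize $x_i^0,h_i^0,z_j^0,\varphi_{ij}^0,\lambda_{ij}^1$ to zero. At time $k=1,2,\dots$, each regular agent $i$ does the following.

1. Receive $z_j^{k-1}$ from each $j\in\mathcal N_i$. Replace it by $0$ if it is missing or has norm above $2D$.
2. Set $\varphi_{ij}^k=(1-\alpha)\varphi_{ij}^{k-1}+w(z_j^{k-1}-z_i^{k-1})$.
3. Output $x_i^k=\mathrm{Proj}_X\big[(x_i^{k-1}+\alpha h_i^{k-1}+\sum_{j\in\mathcal N_i}\lambda_{ij}^k\varphi_{ij}^k)/(1+\alpha)\big]$.
4. Evaluate $g_i^k=\nabla f_i^k(x_i^k)$, and set $h_i^k=(1-\alpha)h_i^{k-1}+\alpha(x_i^k-g_i^k)$.
5. Set $\lambda_{ij}^{k+1}=\mathrm{Proj}_{[0,1]}\big[\lambda_{ij}^k-\eta\langle g_i^k,\varphi_{ij}^k\rangle\big]$.
6. Broadcast $z_i^k$, obtained by rounding each coordinate of $2x_i^k-x_i^{k-1}$ toward zero to a multiple of $\Theta/\sqrt p$.

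A broadcast takes $p\lceil\log_2(1+4D\sqrt p/\Theta)\rceil$ bits. The agents need neither identifiers nor a map of the network.

## 3. Performance analysis

Section 3.1 states the model, Section 3.2 analyzes Algorithm 1, and Section 3.3 proves the lower bound.

### 3.1. Assumptions

Let $\mathcal F^k$ be generated by all costs, messages and coin tosses through time $k$.

**Assumption 1 (Bounded variation).** The set $X$ is compact and convex and contains $0$. The trajectory is deterministic, lies in $X$, and satisfies $\|\theta^k-\theta^{k-1}\|\le\Theta$, where $0<\Theta\le D$.

**Assumption 2 (Least-squares costs).** For $\mathcal F^{k-1}$-measurable points $x_i\in X$, $i\in\mathcal R$, put $e_i^k=x_i-\theta^k-\nabla f_i^k(x_i)$. Conditionally on $\mathcal F^{k-1}$,

$$\mathbb Ee_i^k=0,\qquad \mathbb E\|e_i^k\|^2\le\sigma^2,\qquad \mathbb E\langle e_i^k,e_j^k\rangle=0\quad(i\ne j).$$

A known invertible expected Hessian can be divided out of the gradient. The measurement model in Section 4 of [1] is therefore covered.

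**Assumption 3 (Full information).** Malfunctioning agents may send any $\mathcal F^k$-measurable messages at time $k$. They may collude, know the trajectory, and compute without limit. In particular, cryptography gives no protection.

The lower bounds use the *Gaussian instance*. Here $X=[-D/2,D/2]$ and $f_i^k(x)=(x-y_i^k)^2/2$, with independent measurements $y_i^k\sim N(\theta^k,\sigma^2)$.

### 3.2. Tracking performance

The learned factors do almost as well as factors that equal one on regular neighbors and zero elsewhere. The results of this subsection are proved in Appendix A.

**Lemma 1.** *Under Assumptions 1–3, if $T\ge(S/\Theta)^4$, every regular agent $i$ satisfies*

$$\mathbb E\sum_{k=1}^T\sum_{j\in\mathcal N_i}\big(\lambda_{ij}^k-\mathbf 1_{j\in\mathcal R}\big)\langle x_i^k-\theta^k,\varphi_{ij}^k\rangle\le \tfrac12T\tau\Theta^2.$$

**Theorem 1.** *Under Assumptions 1–3, for every network of degree at most $\Delta$, every set of malfunctioning agents and every $T\ge(S/\Theta)^4$, Algorithm 1 satisfies*

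$$\mathrm{Err}^2\le 11\,\Theta^2\tau^2+\frac{\sigma^2}{\tau r}\operatorname{tr}\Big(I+\frac{\tau^2}{32\Delta}\mathcal L\Big)^{-1}.\tag{3}$$

The malfunctioning agents enter (3) only through the degree bound. The required horizon does not depend on the size of the network.

**Corollary 1.** *Suppose also that the regular subgraph is connected, and that its effective resistances, with unit edges, are at most $\rho$. Choose $\tau$ so that*

$$\Theta\tau=\max\Big\{2\Theta,\ \Big(\frac{\sigma^2\Theta}{r}\Big)^{1/3},\ \min\big\{\Delta^{1/8}(\sigma\Theta)^{1/2},\ (\Delta\rho\sigma^2\Theta^3)^{1/5}\big\}\Big\}.$$

*Then $\mathrm{Err}\le6\Theta\tau$.*

The middle term is the rate that (2) gives with $m=r$. On a fixed connected regular subgraph, it dominates once the target is slow enough. On large networks of small resistance, the last term gives the exponent $3/5$.

### 3.3. A lower bound for all protocols

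A *$b$-bit protocol* is any collection of programs that send $b$ bits per step to each neighbor. The programs may be randomized, may know the network and all identifiers, and may use unlimited memory and computation.

**Relay networks.** Let $\Gamma$ be a connected bipartite graph with $N\ge1$ edges and degrees at most $\Delta$, where $\Delta\ge3$. Call its vertices *hubs*. For integers $s\ge1$ and $L\ge4s$, build $G(\Gamma,L,s)$ in two steps.

1. Replace each edge by a *corridor*, a path with $2L$ inner agents. The $L$ agents nearest to a hub form an *arm*.
2. On each arm, choose $s$ disjoint runs $i_1,i_2,i_3,i_4$ of consecutive agents. To each run add a *bypass* $i_1,i_2',i_3',i_4$ with two new agents.

A primed agent has the same *position* as its unprimed twin. A hub with its arms and their bypasses is a *cell*. A cell has at most $\ell=1+\Delta L$ positions.

A fault pattern is *admissible* if, in each run, exactly one of the pairs $\{i_2,i_3\}$ and $\{i_2',i_3'\}$ malfunctions, and all other agents are regular. Such a pattern is mild:

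- The regular subgraph is always the same subdivision of $\Gamma$.
- At most a fraction $2s/L$ of the agents malfunction.
- Each regular agent has at most one malfunctioning neighbor.
- Each malfunctioning agent has one regular neighbor, so it only needs to broadcast, as in [1].

Fix a positive integer $\tau$. The attack attaches a Gaussian *label* to each cell. The true noises are independent, but they become correlated if the labels are generated one neighbor at a time. The next lemma is proved in Appendix B, using a chain modeled on the worst-case quadratic for first-order methods [15].

**Lemma 2.** *There are centered, jointly Gaussian vectors $W_u$, indexed by the hubs, with the following properties.*

*(a) The first $\ell$ coordinates of all the $W_u$, called noise coordinates, are independent standard normal variables.*

*(b) For each hub $u_0$ there is a linear function $U$ with $\operatorname{Var}U(W_{u_0})\le100\Delta\ell\tau^2$ such that the following holds. Let $u_0,\dots,u_t$ be any walk in $\Gamma$ with $t\le2\tau$. Let $\widetilde W_0,\dots,\widetilde W_t$ be the Markov chain whose consecutive pairs have the laws of $(W_{u_j},W_{u_{j+1}})$. Then $U(\widetilde W_0)$ has covariance $1$ with every noise coordinate of $\widetilde W_t$.*

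**The attack.** At each time, the malfunctioning agents observe the standardized noises of the regular agents. They complete these, using fresh randomness, to a family $(W_u)$ as in Lemma 2. Each position uses one noise coordinate of its cell.

A malfunctioning agent $j$ with regular neighbor $i$ simulates the tree of non-backtracking walks in $G$ that begin with $(i,j)$. Each walk is a virtual agent, which runs the program of its endpoint with the coins of that endpoint. Agent $j$ broadcasts what its virtual copy sends to $i$.

Labels spread down this tree, starting from the label of the cell of $i$. They are copied along edges within a cell. On an edge from cell $u$ to cell $v$, the new label is drawn independently from the conditional law of $W_v$ given $W_u$. A virtual agent measures $\theta^k$ plus $\sigma$ times the noise coordinate of its position. This attack satisfies Assumption 3.

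**The reference system.** Run the protocol on the whole universal covering tree of $G$. At each time, draw the label at one vertex from its marginal law and spread it by the same rule. The resulting field does not depend on the starting vertex, because it is the Markov field with the given pair laws.

Covering arguments for faulty networks go back to [16]. The covering here is not exact, since the real labels are not Markov and the real network may have cycles. The next lemma, proved in Appendix C, shows that limited communication cannot reveal the difference.

**Lemma 3.** *Fix a $b$-bit protocol, a trajectory and a position. Choose an admissible pattern uniformly and apply the attack. The law of the outputs at that position through time $T$ is within total variation distance*

$$2N\sqrt{2\Delta bT\,2^{-s}}$$

*of the law of the outputs of a randomly chosen agent of the reference system. That choice does not depend on the trajectory.*

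Consider any system whose measurements are $\theta^k$ plus Gaussian noise, with noise fields independent over time. Say that it has *pool at most $m$* if the following holds for every agent, time and $a\in\mathbb R$. Adding $a$ to all measurements taken at that time within distance $2\tau$ of the agent changes their law by Kullback–Leibler (KL) divergence at most $ma^2/(2\sigma^2)$.

With independent noises of variance $\sigma^2$, the pool is at most the largest size of a ball of radius $2\tau$. The next lemma is Le Cam's two-point method [17]. It and Theorem 2 are proved in Appendix D.

**Lemma 4.** *Suppose that $2\tau\le T$, $2\Theta\tau\le D$ and $32m\Theta^2\tau^3\le\sigma^2$. For every trajectory, let the law of estimates $x^1,\dots,x^T$ be within total variation distance $1/8$ of the outputs of an agent in a system with pool at most $m$. The agent may be chosen at random, independently of the trajectory. Then, for a random trajectory whose law depends only on $\Theta$ and $\tau$,*

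$$\frac1T\sum_{k=1}^T\mathbb E(x^k-\theta^k)^2\ge\frac{\Theta^2\tau^2}{12}.$$

**Theorem 2.** *Consider the Gaussian instance on $G(\Gamma,L,s)$ under Assumptions 1 and 3. Suppose that*

$$512\,\Delta N^2\,bT\le2^s.\tag{4}$$

*Let $\tau$ be a positive integer with $2\tau\le T$, $2\Theta\tau\le D$ and $3200\Delta\ell\,\Theta^2\tau^5\le\sigma^2$. For every $b$-bit protocol, there are an admissible pattern, a trajectory and an attack for which*

$$\mathrm{Err}^2\ge\Theta^2\tau^2/12.$$

When the last condition on $\tau$ is the binding one, the error is at least of order $(\sigma^2\Theta^3/(\Delta\ell))^{1/5}$, however well connected $\Gamma$ is.

## 4. Optimal error on relay lattices and trees

We now compare malfunctioning agents with silent ones. Take the Gaussian instance with $\sigma=D=1$, and let $\Theta\to0$. Set $s=\lceil\log^2(1/\Theta)\rceil$ and $L=s^2$, so that the fraction of malfunctioning agents tends to zero. For any fixed $c\ge5$, let

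$$\Theta^{-5}\le T\le\Theta^{-c},\qquad \log^2(1/\Theta)\le b\le\Theta^{-c}.$$

Let $E_{\rm mal}$ be the infimum over $b$-bit protocols of the worst error over trajectories, admissible patterns and attacks. Define $E_{\rm sil}$ in the same way when the malfunctioning agents are known to send nothing.

**Theorem 3.** *In this regime, the following values hold on $G(\Gamma,L,s)$ up to factors polylogarithmic in $1/\Theta$. The grids have side $\lceil1/\Theta\rceil$, and the binary tree has depth $\lceil2\log_2(1/\Theta)\rceil$.*

| Base graph $\Gamma$ | $E_{\rm sil}$ | $E_{\rm mal}$ |
|---|---|---|
| Line | $\Theta^{1/2}$ | $\Theta^{1/2}$ |
| Planar grid | $\Theta^{3/5}$ | $\Theta^{3/5}$ |
| Grid of fixed dimension $d\ge3$ | $\Theta^{(d+1)/(d+3)}$ | $\Theta^{3/5}$ |
| Complete binary tree | $\Theta$ | $\Theta^{3/5}$ |

*Algorithm 1 attains every entry of the last column.*

The proof is in Appendix E. The experiments of [1] use one- and two-dimensional networks. On relay lattices of these dimensions, malfunction costs at most a polylogarithmic factor. Higher dimensions improve the exponent only when the faulty agents are silent.

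**Remark 1.** The gap can persist far beyond polynomial communication. On the binary tree, take $s=\lceil\Theta^{-a}\rceil$ and $L=4s$ with $0<a<1/3$. Theorem 2 gives an error of order at least $\Theta^{(3+a)/5}$ until $bT$ is exponential in $\Theta^{-a}$. With silent agents, the protocol of Appendix E has the smaller error $O(\Theta^{1-a}\log(1/\Theta))$.

## 5. Conclusion

For least-squares tracking, learning one factor per link removes the bias caused by malfunctioning agents from the time-averaged error. It lets each agent benefit from about $\tau^2$ others within delay $\tau$ on large networks of small resistance. On relay networks, no protocol with polynomial communication does substantially better against agents with full information.

Three questions remain open. The lower bound uses corridors, and we do not know whether it holds on lattices without them. The upper bound uses quadratic expected costs with a common minimizer, and its extension to general strongly convex costs is not proved. Finally, weaker adversaries may permit better exponents.

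## Appendix A. Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** Regular broadcasts have norm at most $2D$, so Step 1 never alters them. Step 2 gives $\|\varphi_{ij}^k\|\le\Phi:=4wD\tau=D\tau/(2\Delta)$.

For any $\lambda\in[0,1]$, expanding $(\lambda_{ij}^{k+1}-\lambda)^2$ and summing gives

$$\sum_k(\lambda_{ij}^k-\lambda)\langle g_i^k,\varphi_{ij}^k\rangle\le\frac1{2\eta}+\frac\eta2\sum_k\langle g_i^k,\varphi_{ij}^k\rangle^2.$$

The variables $x_i^k,\varphi_{ij}^k,\lambda_{ij}^k$ are $\mathcal F^{k-1}$-measurable. In expectation, $g_i^k$ on the left may therefore be replaced by $x_i^k-\theta^k$.

We have $\mathbb E\|g_i^k\|^2\le S^2$, $\eta=\Theta^2/(\Phi S^3)$ and $T\ge(S/\Theta)^4$. The expected right side is thus at most $T\Phi\Theta^2/S\le T\tau\Theta^2/(2\Delta)$. Take $\lambda=\mathbf 1_{j\in\mathcal R}$ and sum over $j$. ∎

**Proof of Theorem 1.** Put $\beta=1-\alpha\ge1/2$ and $\varepsilon_i^k=x_i^k-\theta^k$. For any sequence, write $\dot v^k=v^k-v^{k-1}$. Vectors are stacked over regular agents or over edges between them. Unlabeled sums run over $1\le k\le T$.

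*Step 1: energy of the agents.* Split $h_i^k=\bar\theta^k+\zeta_i^k$, where

$$\bar\theta^k=\beta\bar\theta^{k-1}+\alpha\theta^k,\qquad \zeta_i^k=\beta\zeta_i^{k-1}+\alpha e_i^k,$$

and both start at zero. Let $a^k=\bar\theta^{k-1}-\theta^k-\tau\dot\theta^k$. Induction gives $\|\bar\theta^{k-1}-\theta^k\|\le\beta^{k-1}D+\tau\Theta$. Hence

$$\sum\|a^k\|^2\le8T\tau^2\Theta^2+2\tau D^2.\tag{A.1}$$

Since $\theta^k\in X$, the projection in Step 3 of the algorithm implies

$$\langle\varepsilon_i^k,\dot x_i^k+\alpha(x_i^k-h_i^{k-1})\rangle\le\sum_j\lambda_{ij}^k\langle\varepsilon_i^k,\varphi_{ij}^k\rangle.$$

The left side equals

$$\tfrac12\big(\|\varepsilon_i^k\|^2-\|\varepsilon_i^{k-1}\|^2+\|\dot\varepsilon_i^k\|^2\big)+\alpha\|\varepsilon_i^k\|^2-\alpha\langle\varepsilon_i^k,a^k+\zeta_i^{k-1}\rangle.$$

Orient each regular edge $(i,j)$, and let $\delta_{ij}^k=x_j^k-x_i^k$. Then $\delta^k=B\varepsilon^k$, where $B^{\top}B=\mathcal L$ and $\|B\|^2\le2\Delta$. On these edges $\varphi_{ji}^k=-\varphi_{ij}^k$. After Lemma 1 is applied, the links therefore contribute $-\langle\delta^k,\varphi^k\rangle$.

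Set

$$\omega=\frac{w}{4\alpha^2}=\frac{\tau^2}{32\Delta},\qquad P=(I+\omega\mathcal L)^{-1},\qquad \psi^k=\alpha\omega BP\zeta^{k-1}.$$

Since $I=P+\omega B^{\top}BP$, we have

$$\alpha\langle\varepsilon^k,\zeta^{k-1}\rangle=\alpha\langle\varepsilon^k,P\zeta^{k-1}\rangle+\langle\delta^k,\psi^k\rangle.$$

Let $\xi^k=\varphi^k-\psi^k$, with $\xi^0=0$. Sum over agents and times, and use Lemma 1 and Young's inequality. As $a^k$ is deterministic and $\zeta^{k-1}$ is centered,

$$\begin{aligned}\mathbb E\sum\Big(\frac\alpha2\|\varepsilon^k\|^2+\frac12\|\dot\varepsilon^k\|^2\Big)\le{}&\frac{rD^2}2+\frac{rT\tau\Theta^2}2-\mathbb E\sum\langle\delta^k,\xi^k\rangle\\&+\frac\alpha2\sum\big(r\|a^k\|^2+\mathbb E\|P\zeta^{k-1}\|^2\big).\end{aligned}\tag{A.2}$$

*Step 2: energy of the links.* Put $\delta^{-1}=\delta^0=0$, $\nu^1=0$, and $\nu^k=\alpha^2\omega BPe^{k-1}$ for $k\ge2$. Then

$$\xi^k-\beta\xi^{k-1}=w(2\delta^{k-1}-\delta^{k-2}+q^k)-\nu^k,$$

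where the rounding errors satisfy $\|q^k\|^2\le2r\Delta\Theta^2$. Equivalently,

$$\delta^k=\frac{\alpha\xi^k+\beta\dot\xi^k}{w}+(\dot\delta^k-\dot\delta^{k-1})+\frac{\nu^k}w-q^k.$$

Pair each of the four terms with $\xi^k$ and sum. Write $Q=\|\xi^T\|^2+\sum\|\dot\xi^k\|^2$.

- The first term gives at least $\frac\alpha w\sum\|\xi^k\|^2+\frac Q{4w}$.
- The second gives $\langle\dot\delta^T,\xi^T\rangle-\sum_{k<T}\langle\dot\delta^k,\dot\xi^{k+1}\rangle\ge-\frac Q{8w}-2w\sum\|\dot\delta^k\|^2$. Moreover, $2w\|\dot\delta^k\|^2\le\frac12\|\dot\varepsilon^k\|^2$.
- For $k\ge2$, $\xi^{k-1}$ is $\mathcal F^{k-2}$-measurable, so $\mathbb E\langle\nu^k,\xi^k\rangle=\mathbb E\langle\nu^k,\dot\xi^k\rangle$. In expectation, the third term gives at least $-\frac Q{8w}-\frac2w\sum\|\nu^k\|^2$.
- The fourth gives at least $-\frac\alpha w\sum\|\xi^k\|^2-\frac w{4\alpha}\sum\|q^k\|^2$.

Adding these bounds,

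$$-\mathbb E\sum\langle\delta^k,\xi^k\rangle\le\mathbb E\sum\Big(\frac12\|\dot\varepsilon^k\|^2+\frac2w\|\nu^k\|^2\Big)+\frac{rT\tau\Theta^2}{16}.\tag{A.3}$$

*Step 3: the noise.* By Assumption 2,

$$\mathbb E\|P\zeta^{k-1}\|^2+\frac4{w\alpha}\mathbb E\|\nu^k\|^2\le\alpha\sigma^2\operatorname{tr}(P^2+\omega\mathcal LP^2)=\alpha\sigma^2\operatorname{tr}P.$$

Insert (A.1) and (A.3) into (A.2), and divide by $\alpha rT/2$:

$$\mathrm{Err}^2\le\Big(8+1+\frac18\Big)\tau^2\Theta^2+\frac{3\tau D^2}T+\frac{\sigma^2}{\tau r}\operatorname{tr}P.$$

Finally, $3\tau D^2/T\le3\tau\Theta^2\le\frac32\tau^2\Theta^2$. ∎

**Proof of Corollary 1.** The effective resistances $\mathcal L^+_{ii}+\mathcal L^+_{jj}-2\mathcal L^+_{ij}$, summed over ordered pairs, equal $2r\operatorname{tr}\mathcal L^+$. Hence $\operatorname{tr}P\le1+r\rho/(2\omega)$.

For a second bound, let $v$ be column $i$ of $P$, so that $v_i=\|v\|^2+\omega\|Bv\|^2$. Compare $v_i$ with the mean of $v$ on a connected set of $t$ regular agents containing $i$:

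$$v_i\le\frac{\|v\|}{\sqrt t}+\sqrt{t-1}\,\|Bv\|\le\Big(\frac1t+\frac{t-1}\omega\Big)^{1/2}\sqrt{v_i}.$$

Taking $t=\min\{r,\lceil\sqrt\omega\rceil\}$ gives $P_{ii}\le1/r+2/\sqrt\omega$.

The last term of (3) is therefore at most

$$\frac{\sigma^2}{\tau r}+\min\Big\{\frac{12\sqrt\Delta\,\sigma^2}{\tau^2},\ \frac{16\Delta\rho\sigma^2}{\tau^3}\Big\}\le17\Theta^2\tau^2.$$

Thus $\mathrm{Err}^2\le28\Theta^2\tau^2$. ∎

## Appendix B. Proof of Lemma 2

Give each hub $u$ its $\ell$ independent noise coordinates, and let $Y_u$ be their sum. Let $Z_u$ be $\sum_{v\sim u}Y_v$ plus an independent centered normal variable of variance $(\Delta-\deg u)\ell$.

Then $\operatorname{Var}Z_u=\Delta\ell$, and $Z_u$ is independent of the noise coordinates of $u$. For adjacent hubs $u$ and $v$, we have $\mathbb EY_uZ_v=\ell$. Also $\mathbb EZ_uZ_v=0$, because adjacent hubs have no common neighbor.

Put $q=2\tau$ and $\kappa=(\Delta-1)\ell$, and define

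$$a_0=\sqrt{\kappa q},\qquad a_1=a_0+\frac\kappa{a_0},\qquad a_j=a_1+(j-1)\Big(\frac\kappa{a_0}+\frac\kappa{a_1}\Big)\quad(j\ge2).$$

These numbers satisfy

$$\ell+a_0a_1=a_0^2+\Delta\ell,\qquad \ell+a_1(a_0+a_2)=2a_1^2+\Delta\ell,\qquad a_j(a_{j-1}+a_{j+1})=2a_j^2\quad(j\ge2).\tag{B.1}$$

Take further independent standard normal variables $\gamma_1,\dots,\gamma_{q+2}$, shared by all hubs. Set

$$V_{u,0}=a_0\gamma_1+Z_u,\qquad V_{u,1}=a_1(\gamma_1+\gamma_2)+Z_u,\qquad V_{u,j}=a_j(\gamma_j+\gamma_{j+1})\quad(2\le j\le q+1).$$

Call the two sides of $\Gamma$ even and odd. The label $W_u$ consists of the noise coordinates of $u$ and those $V_{u,j}$ for which $j$ has the parity of $u$. Its coordinates are mutually orthogonal, and (a) holds.

Let $U$ be the sum of all coordinates of the label. A label contains $(q+2)/2\le q$ of the variables $V_{u,j}$, and $a_j\le3.5a_0$ for $j\le q+1$. Hence

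$$\operatorname{Var}U\le\ell+\Delta\ell+24.5\,qa_0^2\le25\Delta\ell q^2=100\Delta\ell\tau^2.$$

Say that a linear function $F=Y_u+\sum_jc_jV_{u,j}$ of $W_u$ is *exact to order $h$* if $c_j=1$ for all $j\le h$ of the parity of $u$. Suppose this holds with $2\le h\le q+1$, and let $v\sim u$. We claim that $\mathbb E[F\mid W_v]$ is exact to order $h-1$.

This conditional expectation is the orthogonal projection onto the coordinates of $W_v$. Through $Z_u$, the function $F$ has covariance $1$ with each noise coordinate of $v$. These coordinates therefore contribute $Y_v$. For $j\le h-1$ of the parity of $v$, the covariance $\mathbb EFV_{v,j}$ is the left side of the corresponding identity in (B.1). The variance of $V_{v,j}$ is its right side. The coefficient of $V_{v,j}$ is thus $1$, which proves the claim.

Now $U$ is exact to order $q+1$. By the Markov property and the claim, $\mathbb E[U(\widetilde W_0)\mid\widetilde W_t]$ is exact to order $q+1-t$ for every $t\le q$. Its covariance with each noise coordinate of $\widetilde W_t$ is therefore $1$. ∎

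## Appendix C. Proof of Lemma 3

Condition on all coins of the protocol, so that the programs are deterministic. In this appendix, a label means its whole sequence over times $1,\dots,T$.

The *record* of a hub lists all messages on its links, in both directions, through time $T$. Its entropy is at most $H_0=2\Delta bT$ nats. A *route* through a corridor chooses one side of each of its $2s$ bypasses.

*Step 1: adjacent records in the reference system.* This step is in the spirit of the decay of mutual information for factors of i.i.d. processes on trees [18].

Contract each connected piece of the covering tree that lies over a single cell. The result is a tree of cell copies, on which the labels form a Markov field.

Fix adjacent hubs $u,v$ and a route between them, and lift the route to the covering tree. Its ends lie in adjacent cell copies $c,c'$. Denote their labels by $W,W'$, and the records of the two ends by $\Pi,\Pi'$.

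Let $M_u(\cdot\mid W)$ be the conditional law of $\Pi$ given $W$, and define $M_v$ likewise. By the symmetry of the covering, these laws depend on neither the route nor the lift. We bound the KL divergence $\mathcal K$ of the law of $(W,W',\Pi,\Pi')$ from the *decoupled* law. In the latter, the labels are unchanged and the records are drawn independently from $M_u$ and $M_v$.

Let $A_t$ collect the labels at distance $t$ from $c$ on its side of the edge $cc'$. Define $A_t'$ symmetrically. Put

$$\mathcal H_t=(A_{\le t},A'_{\le t}),\qquad \mathcal G_t=(A_{\le t},A'_{<t}),\qquad \mathcal G'_t=(A_{<t},A'_{\le t}).$$

Thus $\mathcal G_t$ consists of all labels within distance $t$ of $c$. Directly from the definition,

$$\mathcal K=I(\Pi;\Pi'\mid\mathcal H_0)+I(\Pi;A_0'\mid\mathcal G_0)+I(\Pi';A_0\mid\mathcal G_0').$$

For $t\ge1$, write $I_*$ for mutual information given $\mathcal H_{t-1}$. Under this conditioning, $A_t$ and $A_t'$ are independent. Therefore

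$$I_*(\Pi,\Pi';A_t,A_t')\ge I_*(\Pi;A_t)+I_*(\Pi';A_t').$$

It follows that

$$\begin{aligned}I(\Pi;\Pi'\mid\mathcal H_{t-1})-I(\Pi;\Pi'\mid\mathcal H_t)&=I_*(\Pi;A_t,A_t')+I_*(\Pi';A_t,A_t')-I_*(\Pi,\Pi';A_t,A_t')\\&\le I(\Pi;A_t'\mid\mathcal G_t)+I(\Pi';A_t\mid\mathcal G_t').\end{aligned}$$

Messages travel one hop per step, so $\mathcal H_t$ determines both records for large $t$. Telescoping gives

$$\mathcal K\le\sum_{t\ge0}I(\Pi;A_t'\mid\mathcal G_t)+\sum_{t\ge0}I(\Pi';A_t\mid\mathcal G_t').\tag{C.1}$$

Now keep the lift of $u$ fixed and choose the route uniformly. Then $\Pi$ and $\mathcal G_t$ do not change, while $c'$ is uniform over $2^s$ distinct neighbors of $c$.

The corresponding $2^s$ collections $A_t'$ are independent given $\mathcal G_t$, and all belong to $\mathcal G_{t+1}$. The sum of $I(\Pi;A_t'\mid\mathcal G_t)$ over these neighbors is therefore at most $H(\Pi\mid\mathcal G_t)-H(\Pi\mid\mathcal G_{t+1})$.

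Summing over $t$, the first sum in (C.1) has mean at most $2^{-s}H_0$. Fixing a lift of $v$ instead gives the same bound for the second. By Pinsker's inequality and convexity, the law averaged over routes is within total variation distance

$$\epsilon=\sqrt{2^{-s}H_0}\tag{C.2}$$

of the decoupled law.

*Step 2: all records in the real network.* Fix the real labels $(W_u)$ and candidate records $\pi=(\pi_u)$. Define three quantities.

- $C_u$ is the indicator that hub $u$, with its measurements and the incoming messages in $\pi_u$, sends the outgoing messages in $\pi_u$.
- $K_{uv}$ is the probability that corridor $uv$, when fed the recorded messages of its two hubs, returns the recorded answers. The probability is over its route of regular agents and the labels in its virtual trees.
- $J_{u\to v}$ is the probability that the whole branch of the reference system leaving a lift of $u$ toward $v$ returns the answers recorded in $\pi_u$. The branch is fed the recorded messages of $u$, and the label at $u$ is $W_u$.

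By induction on time, the records equal $\pi$ exactly when every hub and every corridor behaves as recorded. Given the real labels, different corridors use independent randomness. Hence

$$\Pr(\pi\mid(W_u))=\prod_uC_u\prod_{uv}K_{uv}.$$

The same reasoning in the reference system gives $M_u(\pi_u\mid W_u)=C_u\prod_{v\sim u}J_{u\to v}$.

Define the *ideal* law by keeping the real joint law of the labels and drawing all records independently from the $M_u$. On its support, the ratio of the real law to the ideal law is

$$\prod_{uv}R_{uv},\qquad R_{uv}=\frac{K_{uv}}{J_{u\to v}J_{v\to u}}.$$

The part of the covering tree between the ends of a lifted route is exactly a real corridor with its virtual trees. The route-averaged law of Step 1 therefore has conditional probabilities

$$C_uC_vK_{uv}\prod_{v'\sim u,\,v'\ne v}J_{u\to v'}\prod_{u'\sim v,\,u'\ne u}J_{v\to u'}.$$

Its ratio to the decoupled law is the same $R_{uv}$.

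Under the ideal law, the labels and records of two adjacent hubs have exactly the decoupled law. Thus (C.2) gives $\mathbb E_{\rm ideal}(1-R_{uv})_+\le\epsilon$. The total variation distance between the real and ideal laws is consequently

$$\mathbb E_{\rm ideal}\Big(1-\prod_{uv}R_{uv}\Big)_+\le\sum_{uv}\mathbb E_{\rm ideal}(1-R_{uv})_+\le N\epsilon.$$

*Step 3: outputs.* Take a corridor $uv$ that contains the given position or ends at it. By Steps 1 and 2, the law of $(W_u,W_v,\Pi_u,\Pi_v)$ in the real network is within $(N+1)\epsilon\le2N\epsilon$ of its route-averaged reference law.

Given these four variables, the randomness of the corridor has the same law in both systems. It is the prior law conditioned on returning the recorded answers. The outputs at the position are the same function of this randomness and the four variables, so they obey the same bound. Averaging over the coins completes the proof. ∎

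## Appendix D. Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Divide time into blocks of length $2\tau$. Let

$$\theta^k=\pm\Theta\operatorname{dist}(k,2\tau\mathbb Z),$$

with an independent uniform sign for each block. Every such trajectory satisfies Assumption 1.

Fix $k$ and the signs of the other blocks. In the system with pool at most $m$, the current sign affects the output at time $k$ only through measurements in the current block within distance $2\tau$.

Changing the sign shifts each of at most $2\tau$ independent measurement fields by at most $2\Theta\tau$. The KL divergence is therefore at most $4m\Theta^2\tau^3/\sigma^2\le1/8$. By Pinsker's inequality, the two output laws are within total variation distance $1/4$. The two laws of $x^k$ are thus within $1/4+2/8=1/2$.

Since $(x-a)^2+(x+a)^2\ge2a^2$, averaging over the sign gives a mean-square error of at least $|\theta^k|^2/2$. The mean of $|\theta^k|^2$ over a block is $\Theta^2(2\tau^2+1)/6\ge\Theta^2\tau^2/3$. Complete blocks cover at least half of the horizon, and the bound follows. ∎

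**Proof of Theorem 2.** Fix an agent of the reference system and a time. Let $U$ be the function in Lemma 2(b), evaluated at this agent's label. Every standardized noise within distance $2\tau$ has covariance $1$ with $U$.

Tilt the Gaussian law by a density proportional to $\exp(aU/\sigma)$. This adds $a$ to all those measurements and preserves their covariances. The KL divergence of the tilt is $a^2\operatorname{Var}U/(2\sigma^2)$. By data processing, the reference system has pool at most $m=100\Delta\ell\tau^2$.

By (4), the distance in Lemma 3 is at most $1/8$. Lemma 4 therefore applies at every position, with the same random trajectory. Averaged over the admissible pattern and the trajectory, $\mathrm{Err}^2$ is at least $\Theta^2\tau^2/12$. Some pattern and some trajectory attain at least this average. ∎

## Appendix E. Proof of Theorem 3

*Upper bounds with malfunction.* For small $\Theta$, the horizon and the message length suffice for Algorithm 1. Also $r\ge1/\Theta$. On the line, Corollary 1 gives $O(\Theta^{1/2})$.

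A square grid of side $t$ has maximal effective resistance $O(\log t)$ [19]. By Rayleigh monotonicity and the triangle inequality, so does a grid of any fixed dimension $d\ge2$. In the binary tree, resistances are at most twice the depth.

Subdivision multiplies these bounds by $O(L)$. Thus $\rho$ is polylogarithmic, and Corollary 1 gives $\Theta^{3/5}$ up to logarithms.

*Upper bounds with silence.* Suppose that the positions are partitioned into connected groups. Let each group have at least $m$ positions and a rooted spanning tree of depth at most $\tau$. Twins run the same program, and exactly one of them speaks.

At every step, each agent sends to its parent the sum of its measurement and the last messages of its children. The root divides by the group size, averages the last $\tau$ results, and projects onto $X$. This estimate is relayed down the tree.

After $3\tau$ steps, every output is the projected average of at least $m\tau$ distinct measurements, each at most $3\tau$ steps old. Hence

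$$\mathrm{Err}^2=O\Big(\Theta^2\tau^2+\frac1{m\tau}+\frac\tau T\Big).$$

Clip the measurements to $[-1/\Theta,1/\Theta]$, and round them and the estimates to multiples of $\Theta$. This changes $\mathrm{Err}$ by $O(\Theta)$ and gives messages of $O(\log(1/\Theta))$ bits.

On a grid, group the cells into boxes with sides between $t$ and $2t$, where $t=\lceil\Theta^{-2/(d+3)}\rceil$. Then $m=t^d$, and $\tau$ is of order $Lt$. On the tree, use one group, with $m\ge\Theta^{-2}$ and $\tau$ of order $L\log(1/\Theta)$. This gives the upper bounds on $E_{\rm sil}$.

*Lower bounds.* With silent agents, apply Lemma 4 to the regular subgraph itself. On a grid its pool is at most $\ell(4\tau+1)^d$, which permits $\tau=\Theta^{-2/(d+3)}$ up to logarithms. On the tree, take $\tau=1$ and a constant $m$. This gives the lower bounds on $E_{\rm sil}$.

Silence is a possible attack, so these bounds also hold for $E_{\rm mal}$. This settles the line.

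In the remaining cases, $N$, $b$ and $T$ are polynomial in $1/\Theta$, while $2^s$ is superpolynomial. Thus (4) holds for small $\Theta$. Since $\ell$ is polylogarithmic, Theorem 2 gives $E_{\rm mal}\ge\Theta^{3/5}$ up to logarithms. ∎
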